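\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\reals}{\mathbb R}
\newcommand{\Is}{\mathcal I}
\newcommand{\Ys}{\mathcal Y}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\boxset}{Box}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\alt}{alt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Continuous Submodular Minimization at One-Dimensional Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions on a box are one of the few large classes of nonconvex functions that can be minimized globally in time polynomial in the dimension $n$. But the known methods discretize each axis into $k$ points and then pay a superlinear power of $k$, which makes high accuracy expensive. We give a deterministic algorithm that needs only $k\cdot\poly(n)$ evaluations, up to logarithmic factors, and runs in time almost linear in $k$. It amplifies adversarial evaluation errors by only $\poly(n,\log k)$. This determines the optimal accuracy exponent of continuous submodular minimization for every order of smoothness $\beta$. Up to factors polynomial in $n$ and $\log(1/\ep)$, accuracy $\ep$ costs $\ep^{-1/\beta}$ exact evaluations or $\ep^{-2-1/\beta}$ noisy ones. For $\beta\le2$ we also obtain the optimal bandit regret $T^{(\beta+1)/(2\beta+1)}$. These are the rates for minimizing an arbitrary function of \emph{one} variable with the same smoothness.
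\end{abstract}

\section{Introduction}
Minimizing a Lipschitz function on $[0,1]^n$ to accuracy $\ep$ takes about $\ep^{-n}$ evaluations in the worst case \cite{NY}. Bach \cite{Bach} showed that a number polynomial in $n$ and $1/\ep$ suffices if the function is \emph{submodular}, which for a smooth function means that its mixed second derivatives are nonpositive. Staib and Jegelka \cite{SJ} built on this to treat the nonconvex adversary in Robust Budget Allocation. The same structure appears in pricing and moment problems \cite{BNW}.

The standard approach places $k\approx1/\ep$ points on each axis and solves
\begin{equation}\label{eq:grid}
  \min_{x\in[k]^n}F(x),\qquad [k]=\{0,\dots,k-1\},
\end{equation}
for a submodular $F$. The price of accuracy is therefore the dependence on $k$. In the runtime bounds of \cite{SJ} it is cubic or quartic, and the cutting plane method of \cite{LSW} uses about $(nk)^2$ evaluations. In the other direction, every function of a single coordinate is submodular, so $k$ evaluations are necessary. This raises a basic question. If we allow a factor polynomial in $n$, is submodular minimization in $n$ variables any harder than unstructured minimization in one?

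We show that, up to logarithms, it is not. Our contributions are as follows.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item We solve Problem~\eqref{eq:grid} with $k\cdot\poly(n,\log k)$ evaluations per bit of accuracy, in time almost linear in $k$. The algorithm tolerates adversarial errors with a loss that is only polylogarithmic in $k$ (Theorem~\ref{thm:grid}).
\item We deduce upper bounds for continuous submodular minimization that match the univariate lower bounds. They hold for every order of smoothness, with exact or noisy evaluations, and for bandit regret up to order two (Theorem~\ref{thm:rates}).
\item We obtain the same evaluation rate for robust max-min problems that are concave for the decision maker and submodular for the adversary (Corollary~\ref{cor:robust}).
\end{enumerate}
The powers of $n$ in our bounds are large. The results concern complexity, and we make no claim about practical performance.

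\subsection{Background and Related Work}
We first fix definitions, then review earlier bounds and the ideas that we borrow.

\subsubsection{Submodularity on grids and boxes}
A function $F$ on a sublattice of $\reals^n$ is submodular if
\[
  F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)
\]
for all $x,y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Problem~\eqref{eq:grid} can be written as set function minimization over a ring family on $n(k-1)$ elements. For Lipschitz functions, the method of Lee, Sidford and Wong \cite{LSW} then uses about $n^2/\ep^2$ evaluations. Bach's subgradient method \cite{Bach} is cubic in $n/\ep$. Axelrod, Liu and Sidford \cite{ALS} need about $n/\ep^6$ evaluations, which is nearly linear in the dimension. Our result is the counterpart of theirs for the accuracy.

\subsubsection{Related Problems}
A submodular function on $[k]^n$ is the same as an $n$-dimensional \emph{Monge array}. For $n=2$ its minimum can be found with $O(k)$ evaluations \cite{SMAWK}. Aggarwal and Park \cite{AP} recurse on the dimension and use $k(\log k)^{O(n)}$ evaluations. Thus near-linear dependence on $k$ was known for constant $n$, and polynomial dependence on $n$ was known with a higher power of $k$. To our knowledge, no earlier algorithm achieves both.

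Our method uses several existing ideas. Shrinking a ring family by repeated approximate minimization comes from \cite{IFF,DVZ}, where progress is measured one precedence relation at a time. We must instead learn entire monotone boundaries at once, and for this we adapt the divide-and-conquer search of \cite{SMAWK,AP}. Recovering a lattice point from witnesses for pairs of coordinates is classical \cite{BP,Topkis}. Our linear lower bounds are greedy vectors \cite{Edmonds} for a specially chosen order, and our inner loop is a form of Littlestone's Winnow \cite{Littlestone}.

\subsubsection{Optimization under Noise}
Minimization of submodular set functions from inexact values is studied in \cite{Blais,EJ,Ito}, and the bandit version in \cite{HK}. The guarantees for adversarial errors in \cite{Blais,EJ} lose a power of the size of the ground set, which here would be a power of $k$. For smooth functions without submodularity, the optimal rates have the dimension in the exponent \cite{NY,Kleinberg,WBS}.

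\section{Exact and Noisy Submodular Minimization}
Throughout, $n\ge1$ and $k\ge2$, and $\Ot$ hides fixed powers of $\log(nk)$.

\subsection{The Integer Lattice}
We allow monotone constraints between pairs of coordinates. A \emph{region} is a set
\begin{equation}\label{eq:region}
  D=\{x\in[k]^n:\ x_j\ge\varphi_{ij}(x_i)\text{ for all }i,j\},
\end{equation}
given by tables of nondecreasing functions $\varphi_{ij}:[k]\to\mathbb Z_{\ge0}$. The case $i=j$ is included. Regions are sublattices, the intersection of two regions is a region, and $\varphi\equiv0$ gives the whole grid.

An \emph{$\eta$-oracle} for $F$ answers a query $x$ with a number within $\eta$ of $F(x)$. The errors may be chosen by an adversary. An exact oracle is an $\eta$-oracle for every $\eta>0$.

\begin{theorem}\label{thm:grid}
Let $F$ be submodular on a nonempty region $D_0\subseteq[k]^n$, with minimum $F^*$. Suppose we are given a bound $M_0\ge\max F-F^*$, a number $\eta>0$ and an $\eta$-oracle for $F$. A deterministic algorithm finds $x\in D_0$ with
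\[
  F(x)\le F^*+\Ot(n^{10})\,\eta
\]
using $\Ot(n^9k)\cdot\log(2+M_0/\eta)$ queries and time $k^{1+o(1)}\poly(n,\log(2+M_0/\eta))$.
\end{theorem}

In particular, an integer-valued $F$ can be minimized exactly with $\Ot(n^9k)\log(2+M_0)$ exact queries.

\subsection{Continuous Domains}
Fix $\beta>0$ and let $r=\lceil\beta\rceil-1$. Let $\Fs_\beta$ be the class of submodular $f\in C^r([0,1]^n)$ such that $f$ and its partial derivatives of order at most $r$ are bounded by $1$ in absolute value, and
\[
  |\partial^\gamma f(x)-\partial^\gamma f(y)|\le\|x-y\|_\infty^{\beta-r}\qquad\text{whenever }|\gamma|=r.
\]
The case $\beta=1$ is the Lipschitz setting of \cite{Bach,SJ,ALS}. A \emph{noisy query} returns $f(x)$ plus independent, centered, $1$-sub-Gaussian noise. The \emph{regret} of queries $x^1,\dots,x^T$ is $\sum_t(f(x^t)-\min f)$. Constants and degrees of polynomials below may depend on $\beta$.

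\begin{theorem}\label{thm:rates}
For $f\in\Fs_\beta$ and $0<\ep\le1/2$ the following hold.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] A deterministic algorithm finds $x$ with $f(x)\le\min f+\ep$ using
\[
  \ep^{-1/\beta}\poly(n,\log(1/\ep))
\]
exact queries and time $\ep^{-1/\min(\beta,2)-o(1)}\poly(n)$.
\item[(b)] Such a point is found with probability $1-\alpha$ using $\ep^{-2-1/\beta}\poly(n,\log(1/\ep))\log(2/\alpha)$ noisy queries.
\item[(c)] If $\beta\le2$, then for every horizon $T\ge2$ an algorithm with noisy queries has expected regret at most $T^{(\beta+1)/(2\beta+1)}\poly(n,\log T)$.
\end{enumerate}
Conversely, for every $n$, a randomized algorithm with success probability $2/3$ needs $\Omega(\ep^{-1/\beta})$ exact queries, or $\Omega(\ep^{-2-1/\beta})$ noisy queries, as $\ep\to0$. Every algorithm has worst-case expected regret $\Omega(T^{(\beta+1)/(2\beta+1)})$.
\end{theorem}

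Appendix~\ref{app:rates} derives this from Theorem~\ref{thm:grid} and its proof. The tolerance to errors is needed even for part (a). When $\beta>2$, grid points are not accurate enough, so we minimize over grid \emph{cells}, whose values we can only estimate.

\section{Optimization Algorithm}
The algorithm maintains a region $D$ that contains a minimizer and on which $F\le F^*+M$. Each phase halves $M$. Within a phase, we only need to solve subproblems to accuracy $M/\poly(n,\log k)$. The difficulty is that $D$ may be a long, thin band with a jagged boundary. Greedy vectors can then have $\ell_1$-norm of order $kM$, and the usual analysis of subgradient methods gives an iteration count polynomial in $k$.

We avoid this by describing a point of $D$ through the precedence constraints that are slack at that point. There can be of order $k$ such constraints, but they form only $O(n^2)$ intervals. The minimizer therefore has a sparse description, which can be learned in $\poly(n,\log k)$ steps.

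We use the parameters
\begin{gather*}
  q=\lceil\log_2(k+1)\rceil,\qquad \lambda=\frac1{252\,n^2q},\qquad d=\Big\lceil\log_2\frac{2n^2k}{\lambda}\Big\rceil,\qquad b=\frac{8nd}{\lambda},\\
  \Xi=\frac{14\,n^2b^2d}{\lambda}=\Ot(n^{10}),\qquad
  K=\Big\lfloor\frac{2+8n^2q\ln(4n^2k)}{\lambda^2}\Big\rfloor+1=\Ot(n^6).
\end{gather*}
All lemmas in this section assume that $F$ is submodular on a region $D$, that we have an $\eta$-oracle, and that
\begin{equation}\label{eq:standing}
  \max_D F-\min_D F\le M,\qquad \eta\le M/\Xi .
\end{equation}
These assumptions pass to subregions of $D$, and they imply $\eta\le\lambda M$.

\subsection{Regions as Graphs}\label{sec:graph}
Fix a box $\boxset(l,u)=\{x\in[k]^n:l\le x\le u\}$. Create a vertex $(i,a)$ for each $l_i<a\le u_i$, and two further vertices $\bot$ and $\top$. Read $(i,a)$ as $\bot$ if $a\le l_i$ and as $\top$ if $a>u_i$. A point $x$ of the box is identified with the set $X=\{(i,a):a\le x_i\}$. An arc $v\to v'$ expresses the requirement that $v'\in X$ implies $v\in X$. For each $i$, and for each pair $(i,j)$, respectively, we add the lists of arcs
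\[
  (i,a)\to(i,a+1)\qquad\text{and}\qquad (j,\varphi_{ij}(a))\to(i,a),\qquad a=l_i,\dots,u_i.
\]
We call each of these $n+n^2$ lists a \emph{ladder}.

Contract the strongly connected components, delete loops and keep parallel arcs. The set $D\cap\boxset(l,u)$ is empty exactly when $\bot$ and $\top$ merge. Otherwise we obtain an acyclic graph $(V,E)$ with $|V|\le2+\|u-l\|_1$ and $|E|\le2n^2k$. The points of $D\cap\boxset(l,u)$ correspond to its \emph{ideals}, the vertex sets that contain $\bot$, omit $\top$ and have no entering arc. Join and meet become union and intersection, and we regard $F$ as a function on ideals.

Write $v\preceq v'$ if there is a directed path, possibly empty, from $v$ to $v'$. By construction:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(G1)] $V$ is covered by $n$ directed paths from $\bot$ to $\top$.
\item[(G2)] Along each ladder, the tails are $\preceq$-nondecreasing, and so are the heads.
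\end{enumerate}

A \emph{schedule} is a map $\tau:V\to[0,1]$ that is nondecreasing along arcs, with $\tau_\bot=0$, $\tau_\top=1$ and $\tau_v<1$ for $v\ne\top$. Its level sets $X_\theta=\{v:\tau_v\le\theta\}$, for $0\le\theta<1$, are ideals. A function on ideals is \emph{modular} if it has the form $h(X)=\sum_{v\in X}h_v$. Constants are modular, since every ideal contains $\bot$. We extend modular functions to schedules by
\[
  h(\tau)=\int_0^1h(X_\theta)\,d\theta=\sum_v(1-\tau_v)h_v .
\]
For an arc $e=(v\to v')$, let $\chi_e(X)=1_X(v)-1_X(v')$. This modular function equals $1$ if $e$ leaves the ideal $X$ and $0$ otherwise, and $\chi_e(\tau)=\tau_{v'}-\tau_v$.

\subsection{Approximate Minimization over a Region}
The first step is to compute, from inexact values, a modular lower bound that is nearly tight at a given schedule.

\begin{lemma}\label{lem:minorant}
Let $\tau$ be a schedule whose values are multiples of $b^{-d}$. With at most $2|V|$ queries, all at ideals, we can compute an ideal $Z$, an oracle answer $\zeta$ at $Z$, and a modular function $h$ such that
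\[
  h(X)\le F(X)\ \text{ for every ideal }X,\qquad h(\tau)\ge\zeta-\lambda M .
\]
\end{lemma}

With an exact oracle, one sorts the vertices by $\tau$ and takes the greedy vector. With an inexact oracle, this can accumulate an error of order $|V|\eta$, since the sorted order may switch between coordinates at every step. We use a different order, which interleaves coordinates finely only where an arc ties them together. The proof is in Appendix~\ref{app:minorant}.

Next we define the features for the sparse description. Number the arcs of each ladder consecutively from $0$. A \emph{dyadic run} is a set of $2^j$ arcs of one ladder with numbers $p2^j,\dots,(p+1)2^j-1$. It is a \emph{segment} if there is no directed path from the head of its first arc to the tail of its last arc. There are at most $2|E|\le4n^2k$ segments. Algorithm~\ref{alg:inner} keeps a weight on each of them.

\begin{algorithm}[ht]
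\caption{Approximate minimization over $D\cap\boxset(l,u)$}\label{alg:inner}
\begin{algorithmic}
\STATE $y_S\leftarrow1/(4n^2k)$ for every segment $S$
\FOR{$K$ iterations}
\STATE give each arc $e$ the length $L_e=\sum_{S\ni e}y_S$
\STATE $\dist(v)\leftarrow$ length of a longest path from $\bot$ to $v$, for all $v$
\IF{$\dist(\top)\ge1+2\lambda$}
\STATE fix a longest path to $\top$, and divide $y_S$ by $1+\lambda$ for each $S$ containing one of its arcs
\ELSE
\STATE $\tau_v\leftarrow\dist(v)/(1+2\lambda)$ rounded down to a multiple of $b^{-d}$, for $v\ne\top$; \ $\tau_\top\leftarrow1$
\STATE obtain $(Z,\zeta,h)$ from Lemma~\ref{lem:minorant}
\STATE find $c\in\reals_{\ge0}^E$ with $\sum_ec_e\chi_e(X)=\dfrac{\zeta+2M-h(X)}{(2+20\lambda)M}$ for all ideals $X$
\STATE $y_S\leftarrow(1+\lambda g_S)\,y_S$ for every $S$, where $g_S=\min\{1,\sum_{e\in S}c_e\}$
\ENDIF
\ENDFOR
\STATE {\bfseries return} the ideal $Z$ with the smallest $\zeta$
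\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Suppose $D\cap\boxset(l,u)$ is nonempty. Then Algorithm~\ref{alg:inner} is well defined. It makes $O(K(1+\|u-l\|_1))$ queries, all in $D\cap\boxset(l,u)$, and returns a point of this set whose value is within $21\lambda M$ of the minimum over the set.
\end{lemma}

The proof is in Appendix~\ref{app:inner}. The vector $c$ comes from one maximum flow computation.

\subsection{Shrinking the Region}
Let $\delta=21\lambda qM=M/(12n^2)$. Since the cost in Lemma~\ref{lem:inner} scales with the side lengths of the box, we can minimize over $k$ parallel slices at little more than the cost of one.

\begin{lemma}\label{lem:slices}
Fix a coordinate $i$ and let $D^a=\{x\in D:x_i=a\}$. With $O(Knkq)$ queries in $D$ we can find, for every $a$ with $D^a\neq\emptyset$, a point $z(a)\in D^a$ such that $F(z(a))\le\min_{D^a}F+\delta$.
\end{lemma}
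\begin{proof}
In the graph for the full grid, $D^a$ is nonempty exactly when $(i,a)$ and $(i,a+1)$ lie in different strong components. Start with the list of these $a$ and the full box. Given a list and a box $\boxset(l,u)$, let $a$ be the median of the list. Apply Lemma~\ref{lem:inner} to the box with coordinate $i$ fixed to $a$, and call the result $z=z(a)$. Recurse on the smaller values with $\boxset(l,z)$ and on the larger values with $\boxset(z,u)$.

Let $a'<a$ be in the list, and let $x$ minimize $F$ over $D^{a'}\cap\boxset(l,u)$. Then $x\wedge z\in D^{a'}\cap\boxset(l,z)$ and $x\vee z\in D^a\cap\boxset(l,u)$, so
\[
  F(x\wedge z)\le F(x)+F(z)-F(x\vee z)\le F(x)+21\lambda M .
\]
The case $a'>a$ is symmetric. Thus passing to a child box keeps the relevant slices nonempty and raises their minima by at most $21\lambda M$. The recursion has at most $q$ levels, so the total error is at most $\delta$. There are at most $k$ calls, and on each level the quantities $\|u-l\|_1$ sum to at most $nk$.
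\end{proof}

\begin{lemma}\label{lem:halve}
Let $x^*$ be a minimizer of $F$ on $D$. With $\Ot(n^9k)$ queries, all in $D$, we can compute a region $D'\subseteq D$ that contains $x^*$ and on which $F\le F(x^*)+M/2$.
\end{lemma}
\begin{proof}
Write $G=F-F(x^*)\ge0$. Use Lemma~\ref{lem:inner} to find a point with $G\le\delta$, and let $\zeta_0$ be an oracle answer there. We \emph{accept} a point $z$ if a query at $z$ returns at most $\zeta_0+3\delta$. Since $\eta\le\delta$, every queried point with $G(z)\le\delta$ is accepted, and every accepted point has $G(z)\le6\delta$.

Fix a pair $(i,j)$, possibly with $i=j$. We build a function $\psi:[k]\to[2^q]$ one binary digit at a time. Start with $\psi\equiv0$ and $\Delta=2^q$. We keep $\psi$ nondecreasing, with values that are multiples of $\Delta$, and maintain two invariants:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $x^*_j\ge\psi(x^*_i)$.
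\item[(ii)] For each $a$, either $\psi(a)+\Delta=2^q$, or some accepted $z\in D$ has $z_i\ge a$ and $z_j<\psi(a)+\Delta$.
\end{enumerate}
While $\Delta>1$, form
\[
  \widehat D=\{x\in D:\ x_j<\psi(x_i)+\Delta/2\}.
\]
This is a region, because the new constraint reads $x_i\ge\min\{a:\psi(a)+\Delta/2>x_j\}$, where the minimum of the empty set is $k$. Apply Lemma~\ref{lem:slices} to $\widehat D$ and coordinate $i$, and query each resulting point $z(a)$. Then update all values of $\psi$ simultaneously. Keep $\psi(a)$ if $z(a')$ is accepted for some $a'\ge a$ with $\psi(a')=\psi(a)$, and otherwise add $\Delta/2$ to it. Finally halve $\Delta$.

On each interval where the old $\psi$ is constant, the arguments whose value is kept form a prefix, so $\psi$ stays nondecreasing. If $x^*\in\widehat D$, then $z(x_i^*)$ is accepted and $\psi(x^*_i)$ is kept. If $x^*\notin\widehat D$, then (i) holds even after an increase. Invariant (ii) holds for a kept value because of $z(a')$, and for an increased value because $\psi(a)+\Delta$ has not changed.

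Let $\psi_{ij}$ be the function obtained when $\Delta=1$, and set
\[
  D'=\{x\in D:\ x_j\ge\psi_{ij}(x_i)\text{ for all }i,j\}.
\]
By (i), $x^*\in D'$. Take any $x\in D'$. Since $\psi_{ij}(x_i)\le x_j<2^q-1$, invariant (ii) gives accepted points $z^{ij}$ with $z^{ij}_i\ge x_i$ and $z^{ij}_j\le x_j$. The point $\bigwedge_jz^{ij}$ is at most $x$ and agrees with $x$ in coordinate $i$. Hence
\[
  x=\bigvee_i\bigwedge_jz^{ij}.
\]
As $G$ is submodular and nonnegative, both $G(z\vee z')$ and $G(z\wedge z')$ are at most $G(z)+G(z')$. Therefore $G(x)\le6n^2\delta=M/2$. We used Lemma~\ref{lem:slices} $n^2q$ times, for a total of $O(Kn^3kq^2)=\Ot(n^9k)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Start with $D=D_0$ and $M=M_0$. While $M\ge\Xi\eta$, replace $D$ by the region of Lemma~\ref{lem:halve} and halve $M$. This stops after $O(\log(2+M_0/\eta))$ phases. Every point of the final region has value at most $F^*+\Xi\eta$, and we return any of them. The runtime is bounded in Appendix~\ref{app:runtime}.
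\end{proof}

\subsection{Application to Robust Optimization}
An approximate best response of the adversary yields a cutting plane for the decision maker. This standard argument transfers our rate to max-min problems.

\begin{corollary}\label{cor:robust}
Let $\Ys\subset\reals^m$ be a convex body. Suppose that $\Is(y;x)$ is continuous and concave in $y$, and that $\Is(y;\cdot)\in\Fs_\beta$ for each $y\in\Ys$. Then an $\ep$-optimal $y$ for
\[
  \max_{y\in\Ys}\ \min_{x\in[0,1]^n}\ \Is(y;x)
\]
can be found with $m\,\ep^{-1/\beta}\poly(n,\log(1/\ep))$ values of $\Is$ and $O(m\log(1/\ep))$ supergradients in $y$.
\end{corollary}
\begin{proof}
Let $H(y)=\min_x\Is(y;x)$, a concave function with values in $[-1,1]$, and let $y^*$ maximize it. Start with the body $\Ys$. At the centroid $y^t$ of the current body, compute an $\ep/2$-minimizer $x^t$ of $\Is(y^t;\cdot)$ and a supergradient $g^t$ of $\Is(\cdot;x^t)$ at $y^t$. Discard all $y$ with $\langle g^t,y-y^t\rangle\le0$, and stop if nothing remains. Every discarded $y$ has $H(y)\le\Is(y;x^t)\le\Is(y^t;x^t)$.

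Each cut removes at least a $1/e$ fraction of the volume \cite{Grunbaum}. After $O(m\log(1/\ep))$ cuts, some point of $(1-\ep/4)y^*+(\ep/4)\Ys$ has therefore been discarded, and at that point $H\ge H(y^*)-\ep/2$. The iterate with the largest $\Is(y^t;x^t)$ thus has $H(y^t)\ge H(y^*)-\ep$.
\end{proof}

\paragraph{Budget constraints.}
Staib and Jegelka \cite{SJ} handle a separable budget $R(x)\le B$ for the adversary through the Lagrangian $\Is(y;x)+\mu(R(x)-B)$, which is again submodular in $x$. For each multiplier $\mu$, Theorem~\ref{thm:grid} solves their discretized problem in time almost linear in the number of grid points per axis. Our results do not remove a possible duality gap between this Lagrangian and the hard budget constraint.

\section{Conclusion}
Up to factors polynomial in the dimension and logarithmic in the accuracy, minimizing a submodular function takes as many evaluations as minimizing a function of one variable. This holds for every order of smoothness, with or without noise. The proof combines a sparse description of the points of a sublattice, a greedy order that is stable under errors, and a search that shrinks the sublattice along its whole length at once.

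Several questions remain. We have not optimized the powers of $n$, and the best joint dependence on $n$ and $k$ is not determined here. For $k=2$ that question is the query complexity of submodular set function minimization. It would also be interesting to remove the factor $\log(M_0/\eta)$ for exact real-valued oracles, and to extend the regret bound to $\beta>2$ with an efficient algorithm.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{SMAWK} A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}, 2, 1987.
\bibitem{AP} A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. \emph{FOCS}, 1988.
\bibitem{ALS} B. Axelrod, Y. P. Liu and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. \emph{SODA}, 2020.
\bibitem{Bach} F. Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019.
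\bibitem{BP} K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 1975.
\bibitem{Blais} E. Blais, C. Canonne, T. Eden, A. Levi and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{SODA}, 2018.
\bibitem{flow} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023.
\bibitem{BNW} S. Burer, K. Natarajan and R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996.
\bibitem{DVZ} D. Dadush, L. V\'egh and G. Zambelli. Geometric rescaling algorithms for submodular function minimization. \emph{SODA}, 2018.
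\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{EJ} M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. \emph{ICML}, 2020.
\bibitem{Gale} D. Gale. A theorem on flows in networks. \emph{Pacific Journal of Mathematics}, 7, 1957.
\bibitem{Grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.
\bibitem{HK} E. Hazan and S. Kale. Online submodular minimization. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem{Ito} S. Ito. Submodular function minimization with noisy evaluation oracle. \emph{NeurIPS}, 2019.
\bibitem{IFF} S. Iwata, L. Fleischer and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{Journal of the ACM}, 48, 2001.
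\bibitem{Kleinberg} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. \emph{NIPS}, 2004.
\bibitem{LSW} Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SJ} M. Staib and S. Jegelka. Robust budget allocation via continuous submodular functions. \emph{ICML}, 2017.
\bibitem{Topkis} D. Topkis. The structure of sublattices of the product of $n$ lattices. \emph{Pacific Journal of Mathematics}, 65, 1976.
\bibitem{WBS} Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. \emph{NeurIPS}, 2018.
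\end{thebibliography}

\appendix

\section{Submodular Minimization over Regions}

\subsection{Proof of Lemma~\ref{lem:minorant}}\label{app:minorant}
We define an order on the vertices, show that its greedy vector is nearly tight at $\tau$, and then bound the effect of oracle errors by a modular function. Write $F(Y\mid A)=F(A\cup Y)-F(A)$. Submodularity gives
\begin{equation}\label{eq:dr}
  F(Y\mid A)\ge F(Y\mid A')
\end{equation}
whenever $A\subseteq A'$ and $A\cup Y$ are ideals and $Y\cap A'=\emptyset$.

\subsubsection{The Order}
An \emph{interval of level $\ell$} is a set $[pb^{-\ell},(p+1)b^{-\ell})\subseteq[0,1)$ with $p$ an integer. For such an interval $J$, let $V_J$ be the set of vertices $v\notin\{\bot,\top\}$ with $\tau_v\in J$. The \emph{components} of $V_J$ are those of the induced subgraph, ignoring directions. Each path of (G1) meets $V_J$ in a subpath, so $V_J$ has at most $n$ components.

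Let $J_\ell(v)$ be the interval of level $\ell$ that contains $\tau_v$, and let $C_\ell(v)$ be the component of $v$ in $V_{J_\ell(v)}$. Sort the vertices other than $\bot,\top$ lexicographically by the key
\[
  \big(J_1(v),\,C_0(v),\ J_2(v),\,C_1(v),\ \dots,\ J_{d+1}(v),\,C_d(v)\big).
\]
Intervals are compared from left to right and components in any fixed order. Remaining ties are broken by a topological order. Let $v_1,\dots,v_N$ be the result, and put $v_0=\bot$ and $v_{N+1}=\top$.

This order is topological. Indeed, if the two ends of an arc agree in $J_{\ell+1}$, then they agree in $J_\ell$ and hence in $C_\ell$. So the first difference between their keys, if any, is in an interval, and there the tail comes first. Consequently the prefixes $Q_j=\{v_0,\dots,v_j\}$, for $0\le j\le N$, are ideals.

Define the greedy vector by $w_\bot=F(Q_0)$ and $w_{v_j}=F(Q_j)-F(Q_{j-1})$. For every ideal $X$, inequality \eqref{eq:dr} gives
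\begin{equation}\label{eq:greedy}
  F(X)=F(Q_0)+\sum_{j\ge1:\ v_j\in X}F(\{v_j\}\mid X\cap Q_{j-1})\ge w(X).
\end{equation}

A \emph{block of level $\ell$}, for $0\le\ell\le d+1$, is a class of vertices that agree in the first $2\ell$ entries of the key. Each block is contiguous in the order. For $\ell\ge1$, the block of $v$ is $V_{J_\ell(v)}\cap C_{\ell-1}(v)$. Thus every block of level $\ell$ is a union of components of $V_J$ for one interval $J$ of level $\ell$. On each block of level $d+1$, the schedule $\tau$ is constant.

\subsubsection{Tightness at the Schedule}
We claim that
\begin{equation}\label{eq:tight}
  w(\tau)\ge\int_0^1F(X_\theta)\,d\theta-\frac{4ndM}{b}.
\end{equation}
For a block $W$, let $P$ be the prefix that precedes it, and define
\[
  \mathcal E(W)=\int_0^1F(W\cap X_\theta\mid P)\,d\theta .
\]
Let $\mathcal E_\ell$ be $F(Q_0)$ plus the sum of $\mathcal E(W)$ over the blocks of level $\ell$. Then $\mathcal E_0=\int_0^1F(X_\theta)\,d\theta$ and $\mathcal E_{d+1}=w(\tau)$. It suffices to show that $\mathcal E_\ell-\mathcal E_{\ell+1}\le2nM/b$ for $0\le\ell\le d$.

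Fix a block $W$ of level $\ell$, with preceding prefix $P$, interval $J$, and components $U_1,\dots,U_m$ in their fixed order. Let $I_1,\dots,I_b$ be the subintervals of $J$ of level $\ell+1$, from left to right. The blocks of level $\ell+1$ inside $W$ are the nonempty sets $W_{pg}=V_{I_p}\cap U_g$, ordered first by $p$ and then by $g$. Put
\[
  A_{pg}=\bigcup_{p'<p}W_{p'g},\qquad P_p=P\cup\bigcup_gA_{pg},\qquad O_g=W\setminus U_g .
\]
Every set at which we evaluate $F$ below consists of $P$ and, for each $g$, the vertices of $U_g$ whose $\tau$-value lies below some threshold. Such sets are ideals, because $P$ and $P\cup W$ are ideals and no arc joins two different $U_g$. For such threshold subsets $A\subseteq U_g$, define
\[
  \sigma_g(A)=F(P\cup A)-F(P\cup O_g\cup A).
\]
By \eqref{eq:dr}, $\sigma_g$ is nondecreasing under inclusion. By \eqref{eq:standing}, $\sigma_g(U_g)-\sigma_g(\emptyset)\le2M$.

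We compare the integrand of $\mathcal E(W)$ with the sum of the integrands of the $\mathcal E(W_{pg})$. For $\theta\notin J$ they are equal, by telescoping. For $\theta\in I_p$, let $Y_g=W_{pg}\cap X_\theta$. Both sides contain the term $F(P_p)-F(P)$, and their difference is
\[
  \sum_{g=1}^m\Big[F\Big(Y_g\,\Big|\,P_p\cup\bigcup_{g'<g}Y_{g'}\Big)-F\Big(Y_g\,\Big|\,P_p\cup\bigcup_{g'<g}W_{pg'}\Big)\Big].
\]
In the $g$-th term, both conditioning sets lie between $P\cup A_{pg}$ and $P\cup O_g\cup A_{pg}$. By \eqref{eq:dr}, this term is at most
\begin{align*}
  F(Y_g\mid P\cup A_{pg})-F(Y_g\mid P\cup O_g\cup A_{pg})
  &=\sigma_g(A_{pg}\cup Y_g)-\sigma_g(A_{pg})\\
  &\le\sigma_g(A_{p+1,g})-\sigma_g(A_{pg}).
\end{align*}
Integrating over $I_p$, which has length $|J|/b$, and summing over $p$ and $g$ gives
\[
  \mathcal E(W)-\sum_{p,g}\mathcal E(W_{pg})\le 2Mm\,|J|/b .
\]
The blocks with a given interval $J$ have at most $n$ components in total, and the intervals of one level have total length $1$. Hence $\mathcal E_\ell-\mathcal E_{\ell+1}\le2nM/b$, and \eqref{eq:tight} follows since $d+1\le2d$.

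\subsubsection{Oracle Errors}
Query each prefix $Q_j$ once, let $\xi_j$ be the error, and let $\tilde w$ be the greedy vector computed from the answers. Summation by parts gives, for each ideal $X$,
\[
  \tilde w(X)-w(X)=\sum_{j=0}^N\xi_j\big(1_X(v_j)-1_X(v_{j+1})\big).
\]
Hence $|\tilde w(X)-w(X)|\le\eta\alt(X)$, where $\alt(X)$ counts the consecutive pairs $v_j,v_{j+1}$ of which exactly one lies in $X$. We bound $\alt$ by a modular function that is small at $\tau$.

For an interval $J$, let $E_J$ consist of the arcs of the $n$ paths of (G1) with both ends in $V_J$, together with at most $n-1$ further arcs inside $V_J$, chosen so that $E_J$ connects each component of $V_J$. Put $\chi_J=\sum_{e\in E_J}\chi_e$. The arcs from one path contribute at most $|J|$ to $\chi_J(\tau)$, and so does each further arc. Thus
\[
  \chi_J(\tau)\le2n|J|,\qquad\text{and}\qquad\chi_J(\tau)=0\ \text{ if $J$ has level }d .
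\]
Moreover, $\chi_J(X)\ge1$ whenever the ideal $X$ separates two vertices of one component of $V_J$.

At most two consecutive pairs involve $\bot$ or $\top$. We classify the others by the largest level $\ell$ at which their two vertices share a block. If $\ell\le d$, the second vertex is the first one of a block of level $\ell+1$.
\begin{itemize}\setlength{\itemsep}{1pt}
\item There are at most $bn$ pairs with $\ell=0$.
\item If $1\le\ell\le d$, the pair lies in one component of $V_J$ for some $J$ of level $\ell-1$. This $V_J$ contains at most $b^2n$ blocks of level $\ell+1$, and hence at most $b^2n$ such pairs.
\item If $\ell=d+1$, the pair lies in one component of $V_J$ for some $J$ of level $d$. There are at most $N$ such pairs.
\end{itemize}
It follows that $\alt\le\Psi$ on ideals, where
\[
  \Psi=2+bn+b^2n\sum_{J\text{ of level}<d}\chi_J+N\sum_{J\text{ of level }d}\chi_J .
\]
This function is modular, and $\Psi(\tau)\le2+bn+2n^2b^2d\le3n^2b^2d$.

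Set $h=\tilde w-\eta\Psi$. Then $w-2\eta\Psi\le h\le w$ on ideals, so $h\le F$ by \eqref{eq:greedy}. Finally, query the distinct level sets $X_\theta$, and let $Z$ be the one with the smallest answer $\zeta$. Then $\zeta\le\int_0^1F(X_\theta)\,d\theta+\eta$. With \eqref{eq:tight} we obtain
\[
  h(\tau)\ge w(\tau)-2\eta\Psi(\tau)\ge\zeta-\frac{4ndM}{b}-7n^2b^2d\,\eta\ge\zeta-\lambda M,
\]
by the choice of $b$ and $\Xi$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Let $X^*$ be an ideal of minimum value. We show that $c$ exists, describe $X^*$ by a few segments, and conclude with a potential argument.

\subsubsection{Existence of the Flow}
The map $\tau$ in Algorithm~\ref{alg:inner} is a schedule, because lengths are nonnegative and $\dist(v)\le\dist(\top)<1+2\lambda$. Let
\[
  a(X)=\frac{\zeta+2M-h(X)}{(2+20\lambda)M}.
\]
This function is modular. It is nonnegative on ideals, since $h(X)\le F(X)\le F(Z)+M\le\zeta+2M$. Write $a(X)=\sum_{v\in X}a_v$, and choose $a_\top$ so that $\sum_va_v=0$.

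By Gale's theorem \cite{Gale}, an uncapacitated directed graph carries a nonnegative flow with net outflow $a_v$ at each vertex $v$ if and only if $\sum_{v\in X}a_v\ge0$ for every set $X$ that no arc enters. By (G1), these sets are $\emptyset$, $V$ and the ideals. So such a flow $c$ exists. The flow leaving an ideal $X$ is $\sum_ec_e\chi_e(X)=a(X)$, as required.

\subsubsection{Segments}
A directed path contains at most one arc of any segment. Otherwise the head of one arc of the segment would precede the tail of another in $\preceq$. By (G2), the head of the first arc would then precede the tail of the last, contrary to the definition.

Also by (G2), the arcs of a ladder with tail in $X^*$ form a prefix, and those with head outside $X^*$ form a suffix. The arcs of a ladder that leave $X^*$ are therefore consecutive. There are at most $k$ of them, so they can be partitioned into at most $2q$ dyadic runs. Each of these runs is a segment, because its tails are in $X^*$, its heads are not, and no path enters $X^*$.

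Let $\mathcal S^*$ be the family of these segments over all ladders. Then $|\mathcal S^*|\le4n^2q$, and $\mathcal S^*$ partitions the arcs leaving $X^*$. A path from $\bot$ to $\top$ leaves $X^*$ exactly once, so it meets exactly one member of $\mathcal S^*$.

\subsubsection{The Potential}
Define
\[
  \Phi=\sum_Sy_S-\sum_{S\in\mathcal S^*}\ln y_S .
\]
We always have $\Phi\ge0$, and initially $\Phi\le1+4n^2q\ln(4n^2k)$. Suppose, for a contradiction, that every $\zeta$ computed by the algorithm satisfies
\begin{equation}\label{eq:bad}
  \zeta\ge F(X^*)+20\lambda M .
\end{equation}
We show that each iteration lowers $\Phi$ by at least $\lambda^2/2$, which cannot happen $K$ times.

In the first branch, the segments that meet the longest path have total weight $\dist(\top)\ge1+2\lambda$, and exactly one of them is in $\mathcal S^*$. The change in $\Phi$ is at most
\[
  -\frac{\lambda(1+2\lambda)}{1+\lambda}+\ln(1+\lambda)\le-\frac{\lambda^2}{1+\lambda}\le-\frac{\lambda^2}2 .
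\]

In the second branch, $h(X^*)\le F(X^*)$ and \eqref{eq:bad} give $a(X^*)\ge1$. Since $\mathcal S^*$ partitions the arcs leaving $X^*$,
\[
  \sum_{S\in\mathcal S^*}g_S\ge\min\{1,a(X^*)\}=1 .
\]
On the other hand, Lemma~\ref{lem:minorant} gives $a(\tau)\le(2+\lambda)/(2+20\lambda)\le1-6\lambda$. By the definition of $\tau$, every arc satisfies $L_e\le(1+2\lambda)(\chi_e(\tau)+b^{-d})$. Also $|E|b^{-d}\le\lambda$. Therefore
\[
  \sum_Sg_Sy_S\le\sum_e\min\{1,c_e\}L_e\le(1+2\lambda)\big(a(\tau)+|E|b^{-d}\big)\le(1+2\lambda)(1-5\lambda)\le1-3\lambda .
\]
Since $\ln(1+\lambda g)\ge g\ln(1+\lambda)$ for $g\in[0,1]$, the change in $\Phi$ is at most
\[
  \lambda(1-3\lambda)-\ln(1+\lambda)\le-\lambda^2 .
\]

So some iteration takes the second branch and violates \eqref{eq:bad}. The returned ideal then satisfies $F(Z)\le\zeta+\eta\le F(X^*)+21\lambda M$. Each iteration makes at most $2|V|$ queries. \qed

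\subsection{Runtime}\label{app:runtime}
At the cost of a constant factor in $\eta$, we may rescale and round so that $\eta=1$, all oracle answers are integers, and $M_0$ is a power of two. After subtracting the first answer from all answers, they have absolute value $O(M_0)$.

Consider a call of Algorithm~\ref{alg:inner} on a box, and let $s=1+\|u-l\|_1$. Its graph has $O(n^2s)$ arcs. One pass in reverse topological order records, for each vertex and each path of (G1), the first vertex of that path reachable from it. This decides $\preceq$ and so identifies the segments. Each arc lies in at most $q$ segments. Lemma~\ref{lem:minorant} needs one computation of components per level, and only intervals with $V_J\neq\emptyset$ matter. Apart from the flow, an iteration therefore takes $s\cdot\poly(n,\log k)$ arithmetic operations.

The modular function $\zeta+2M-h$ has integer coefficients of size $M_0\poly(nk)$. Hence $(2+20\lambda)Mc$ can be found by an integer maximum flow computation. On $m$ arcs with capacities at most $U$, this takes deterministic time $m^{1+o(1)}\log U$ \cite{flow}. In each iteration, the factors by which the weights $y_S$ change have a common denominator with $O(\log(nkM_0))$ bits. So all numbers have $O(K\log(nkM_0))$ bits.

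By the proofs of Lemmas~\ref{lem:slices} and~\ref{lem:halve}, the sizes $s$ of all calls in a phase sum to $O(n^3kq^2)$. The remaining work in a phase is $k\cdot\poly(n,\log k)$ operations. This gives the runtime in Theorem~\ref{thm:grid}.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
Let $\bar\beta=\min(\beta,2)$. We first note that
\begin{equation}\label{eq:mesh}
  \min\big\{f(x):x\in\{0,1/m,\dots,1\}^n\big\}\le\min f+n^2m^{-\bar\beta}.
\end{equation}
To see this, round a minimizer $x^*$ to a nearest grid point. For $\beta\le1$ the bound is immediate. For $\beta>1$, only coordinates with $0<x_i^*<1$ move, and for these $\partial_if(x^*)=0$. Each $\partial_if$ is H\"older of order $\bar\beta-1$ with constant at most $n$, so the mean value theorem gives \eqref{eq:mesh}.

\subsection{Exact and Noisy Evaluations}
Let $k$ be chosen below, and suppose we can evaluate $f$ with error at most $k^{-\beta}$. For $z\in[k]^n$, define the cell $C_z=\prod_i[z_i/k,(z_i+1)/k]$. Let $k'=\lceil k^{\beta/\bar\beta-1}\rceil$, and call the grid of mesh $1/(kk')$ the \emph{fine grid}. Let $F(z)$ be the minimum of $f$ over the fine grid points in $C_z$.

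If $x\in C_z$ and $x'\in C_{z'}$, then $x\vee x'\in C_{z\vee z'}$ and $x\wedge x'\in C_{z\wedge z'}$. Hence $F$ is submodular. By \eqref{eq:mesh}, $\min F\le\min f+n^2k^{-\beta}$.

\paragraph{A model of one cell.}
With $\binom{n+r}{r}$ evaluations of $f$ we construct a polynomial $p_z$ such that
\begin{equation}\label{eq:model}
  |p_z-f|\le\eta_1\ \text{ on }C_z,\qquad\eta_1=O(n^{2r})\,k^{-\beta}.
\end{equation}
For $r=0$, take the observed value at a corner. For $r\ge1$, use the coordinates $t=r(kx-z)\in[0,r]^n$. Evaluate $f$ at the integer points $t=\gamma$ with $|\gamma|\le r$, and form the Newton interpolant
\[
  p_z(t)=\sum_{|\gamma|\le r}(\Delta^\gamma\tilde f)(0)\prod_i\binom{t_i}{\gamma_i},
\]
where $\Delta^\gamma\tilde f$ denotes the iterated forward difference of the observed values. This linear map reproduces polynomials of degree at most $r$. Its norm, from the data to the supremum norm on the cell, is at most $2^rr^r\binom{n+r}{r}=O(n^r)$. By Taylor's theorem, $f$ is within $n^rk^{-\beta}$ of a polynomial of degree at most $r$ on $C_z$. This proves \eqref{eq:model}.

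\paragraph{Two uses of Theorem~\ref{thm:grid}.}
Let $\Gamma=n^{10}\poly(\log(nk))$ bound the error factor in Theorem~\ref{thm:grid} for grids with at most $\max(k,k'+1)$ points per axis.

By \eqref{eq:model}, $p_z$ is an $\eta_1$-oracle for the submodular function $f$ on the fine grid in $C_z$. Without further evaluations of $f$, Theorem~\ref{thm:grid} finds a fine grid point $x(z)\in C_z$ with $f(x(z))\le F(z)+\Gamma\eta_1$. The value of $p_z$ at $x(z)$ is then within $(\Gamma+1)\eta_1$ of $F(z)$.

This gives a $(\Gamma+1)\eta_1$-oracle for $F$. Apply Theorem~\ref{thm:grid} to $F$ with this oracle and $M_0=2$, obtain a cell $z$, and return $x(z)$. Its error is at most
\[
  n^2k^{-\beta}+\Gamma(\Gamma+2)\eta_1=\poly(n,\log k)\,k^{-\beta}.
\]
This is at most $\ep$ for some $k=\ep^{-1/\beta}\poly(n,\log(1/\ep))$. The number of evaluations of $f$ is at most $Q=k\poly(n,\log k)$, and the time is $(kk')^{1+o(1)}\poly(n)$. Since $kk'\le2k^{\beta/\bar\beta}$, part (a) follows.

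For part (b), replace each evaluation by the mean of $\lceil2k^{2\beta}\ln(2Q/\alpha)\rceil$ noisy queries. With probability at least $1-\alpha$, all these means are accurate to $k^{-\beta}$. The total number of queries is $k^{2\beta+1}\poly(n,\log k)\log(2/\alpha)$, as claimed. Here and below, if inaccurate answers make a step infeasible, the algorithm settles on an arbitrary point.

\subsection{Regret}
First let $F:[k]^n\to[-1,1]$ be submodular. Apply Lemma~\ref{lem:halve} with $M=2,1,1/2,\dots$ until the $T$ queries are used up. In the phase with parameter $M$, answer each oracle call by the mean of $\lceil2\Xi^2M^{-2}\ln(2T^2)\rceil$ noisy queries. With probability at least $1-1/T$, every completed answer is accurate to $M/\Xi$. The complementary event contributes at most $2$ to the expected regret.

When the answers are accurate, a phase lasts at most $A/M^2$ rounds, where $A=k\poly(n,\log k,\log T)$. All its queries lie in the current region, so each has regret at most $M$. The regret of the phase is therefore at most
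\[
  M\min\{T,A/M^2\}\le\sqrt{AT}.
\]
A completed phase lasts at least $M^{-2}$ rounds, so there are $O(\log T)$ phases. The expected regret on $[k]^n$ is thus at most $\sqrt{kT}\poly(n,\log k,\log T)$.

For $f\in\Fs_\beta$ with $\beta\le2$, use the grid of mesh $1/m$ with $m=\lceil T^{1/(2\beta+1)}\rceil$, so that $k=m+1$. By \eqref{eq:mesh}, discretization adds at most $n^2Tm^{-\beta}$ to the regret. This proves part (c).

\subsection{Lower Bounds}
We recall the standard univariate argument, which applies because functions of $x_1$ alone are submodular. Fix a smooth $\omega:\reals\to[0,1]$ supported in $(0,1)$ with maximum $1$. For a small constant $c_\beta>0$ and $k=\lfloor c_\beta\ep^{-1/\beta}\rfloor$, the functions
\[
  f_j(x)=-2\ep\,\omega(kx_1-j),\qquad j\in[k],
\]
belong to $\Fs_\beta$. For $f_j$, every point outside the slab $j<kx_1<j+1$ has error $2\ep$.

Run an algorithm with at most $Q$ queries on the zero function. By Markov's inequality, some slab $j$ receives at most $3Q/k$ queries in expectation and contains the output with probability at most $3/k$. With exact queries, the runs on $0$ and on $f_j$ are within total variation distance $3Q/k$. With standard Gaussian noise, their relative entropy is at most $6Q\ep^2/k$, so by Pinsker's inequality the distance is at most $\sqrt{3Q\ep^2/k}$. Success with probability $2/3$ on $f_j$ therefore requires $Q=\Omega(k)$ in the first case and $Q=\Omega(k/\ep^2)$ in the second.

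For regret, take $Q=T$ and let the output be a uniformly random one of the $T$ queries. Choose $\ep$ to be a small constant times $T^{-\beta/(2\beta+1)}$, so that $3/k+\sqrt{3T\ep^2/k}\le1/2$. On $f_j$ the output then misses the slab with probability at least $1/2$. The expected regret is at least $\ep T=\Omega(T^{(\beta+1)/(2\beta+1)})$. \qed

\end{document}
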